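# A Maximum Principle for Factorised Posteriors in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Foong, Burt, Li and Turner showed that, on certain line segments, the predictive variance of a single hidden layer ReLU network with factorised Gaussian weights is bounded by the sum of its variances at the endpoints. We prove that the restriction extends from pointwise variances to entire sampled functions, and from Gaussians to all factorised distributions, with no moment assumptions. A simultaneous credible band of level $1-\alpha\ge 0.95$ at the data extends to a band of level $1-\alpha-12\alpha^2$ over the region between the data. Its radius grows by a geometric factor that depends on neither the width of the network nor the number of datapoints. A loss of order $\alpha^2$ is unavoidable. For Gaussian weights, we also strengthen the variance bound to every convex measure of spread, with no loss in the constant.

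## 1 Introduction

Many uses of a Bayesian neural network (BNN) depend on more than its predictive variance. A credible interval depends on quantiles. A guarantee over a range of inputs needs a simultaneous band. Thompson sampling acts on the maximiser of a whole sampled function.

Existing theory of *in-between uncertainty* concerns variances. For one hidden layer with deterministic input weights and independent output weights, the variance is convex in the input [8]. Foong et al. [6, theorem 1] allow factorised Gaussian weights in both layers and prove

$$\mathrm{Var}[f(\mathbf r)]\le \mathrm{Var}[f(\mathbf p)]+\mathrm{Var}[f(\mathbf q)] \tag{1}$$

for suitable $\mathbf r$ on segments $\overrightarrow{\mathbf{pq}}$ that contain the origin or meet a coordinate plane orthogonally. Their later paper [7] deduces weaker variance bounds on higher-dimensional sets, which grow exponentially with the dimension (see [5]). Coker et al. [3] study the different question of which distribution variational inference selects in wide networks.

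Bounds such as (1) leave two possibilities open. First, rare events can make the variance at the data large or infinite while credible intervals there stay narrow. The bound then says little about credible intervals in between. Second, a random function can have small variance everywhere although every sample makes a large excursion, as does a narrow spike placed at random. In this work, we show that factorised networks cannot obtain in-between uncertainty in either way.

## 2 Theoretical Results

Let $\mathcal S\subset\mathbb R^D$ be finite and non-empty, and let $m\le D+1$ be one plus its affine dimension. For $L\ge1$, say that $\mathbf s$ *$L$-covers* $\mathbf r$ if $|r_d|\le L|s_d|$ for all $d$. Define the in-between region

$$\mathcal R=\big\{\mathbf r:\ \mathbf r\in\mathrm{conv}\{\mathbf s\in\mathcal S:\mathbf s\ L\text{-covers }\mathbf r\}\big\}.$$

If no point of $\mathcal S$ has a zero coordinate, then $\mathcal R$ is the whole convex hull for $L$ large enough. Every point $\mathbf r$ treated in [6, theorem 1] lies in $\mathcal R$ for $\mathcal S=\{\mathbf p,\mathbf q\}$ and $L=1$. Appendix A gives more general forms of both theorems below.

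**Theorem 1 (Maximum principle).** *There is a universal constant $C$ with the following property. Let $f:\mathbb R^D\to\mathbb R$ be a single hidden layer ReLU network of any width, whose weights and biases are independent with arbitrary distributions. Put $\Gamma=Cm^{3/2}L$.*

*i. If $f'$ is an independent copy of $f$, then for every $t>0$,*

$$\mathbb P\Big(\sup_{\mathcal R}|f-f'|>\Gamma t\Big)\le \frac92\,\mathbb P\Big(\max_{\mathcal S}|f-f'|>t\Big).$$

*ii. Let $0\le\alpha\le1/20$ and $\rho>0$. Suppose that $\mathbb P\big(\max_{\mathbf s\in\mathcal S}|f(\mathbf s)-y_{\mathbf s}|\le\rho\big)\ge1-\alpha$ for some numbers $y_{\mathbf s}$. Then there is a deterministic network $g$ of the same architecture such that*

$$\mathbb P\Big(\sup_{\mathcal R}|f-g|\le\Gamma\rho\Big)\ge1-\alpha-12\alpha^2 .$$

Thus a 95% band at the data gives a 92% band over all of $\mathcal R$, and a 99% band gives a 98.88% band. Appendix D shows that $\Gamma$ must be at least $mL$, and that no choice of $\Gamma$ allows $12\alpha^2$ to be replaced by less than $\alpha^2/4$.

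In the setting of (1), integrating part i and applying Jensen's inequality gives

$$\mathbb E\sup_{\mathbf r\in\mathcal R}\big(f(\mathbf r)-\mathbb Ef(\mathbf r)\big)^2\le C'\big(\mathrm{Var}[f(\mathbf p)]+\mathrm{Var}[f(\mathbf q)]\big)$$

with $C'$ universal. The supremum is now inside the expectation. At a single test point, Gaussian weights allow a comparison with constant one.

**Theorem 2 (Mean-field Gaussian).** *Let $\mathbf f:\mathbb R^D\to\mathbb R^K$ be a single hidden layer ReLU network with factorised Gaussian parameters. Write $\bar{\mathbf f}=\mathbf f-\mathbb E\mathbf f$, and let $\bar{\mathbf f}'$ be an independent copy. Suppose $\mathbf r\in\overrightarrow{\mathbf{pq}}$ is $1$-covered by both $\mathbf p$ and $\mathbf q$. Then for every convex $\Psi:\mathbb R^K\to[0,\infty)$,*

$$\mathbb E\,\Psi\big(\bar{\mathbf f}(\mathbf r)\big)\le\mathbb E\,\Psi\big(\bar{\mathbf f}(\mathbf p)+\bar{\mathbf f}'(\mathbf q)\big).$$

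The choice $\Psi(\mathbf z)=z_k^2$ is exactly (1). Other choices bound higher moments, moment generating functions and expected shortfalls.

## 3 Illustrative Examples

The main example of [6] has two clusters of inputs near $(-1,-1)$ and $(1,1)$. Suppose every coordinate of every training input has absolute value in $[1/2,3/2]$. With $L=3$, the region $\mathcal R$ is the entire convex hull of the data, and $m\le3$. A factorised posterior that fixes the function to within $\rho$ at the data therefore fixes it to within a universal multiple of $\rho$ across the whole gap. Additional neurons, heavy-tailed factors and per-weight spike-and-slab factors do not change this.

For Thompson sampling over $\mathcal R$, theorem 1.ii confines the sampled maximiser to the fixed set $\{g\ge\max_{\mathcal R}g-2\Gamma\rho\}$ with probability at least $1-\alpha-12\alpha^2$. A gap in which $g$ is lower than this is rarely explored, even if it contains no data.

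The cause is the factorisation. With $\phi(a)=\max(0,a)$ and $Z$ Gaussian, the network $Z\,(\phi(x+1)-2\phi(x))$ has two correlated output weights. It vanishes at $x=\pm1$ and can be arbitrarily uncertain at $x=0$.

## 4 Discussion

The lack of in-between uncertainty in shallow factorised networks is a property of their sampled functions. It holds for every member of the family, and so for every prior and training objective. Theorem 1 cannot extend to two hidden layers, where variance functions are universal [6, 7].

The main tool is a comparison between two Rademacher processes, one indexed by a class of small pseudo-dimension that is dominated coordinatewise by the other (lemma 2). It rests on the Bednorz–Latała theorem [2] and on Talagrand's idea of chopping maps. The closest inequalities we know are the maximal inequality for VC classes in [2, theorem 8.2] and the bounds for product index sets in [1]. Lemmas 1 and 4 adapt the classical first-exit arguments of Kahane, Hoffmann-Jørgensen and Ottaviani (see [10]). Theorem 2 follows the neuron-by-neuron strategy of [6] and uses the crossing criterion of [9].

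We have not computed $C$. The optimal dependence of $\Gamma$ on dimension lies between $m$ and $m^{3/2}$, and we leave it open.

## References

[1] W. Bednorz. Bounds for stochastic processes on product index spaces. *arXiv:1601.08053*, 2016.

[2] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180(3), 2014. Numbering as in arXiv:1305.4292.

[3] B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. In *AISTATS*, 2022.

[4] S. J. Dilworth and S. J. Montgomery-Smith. The distribution of vector-valued Rademacher series. *Annals of Probability*, 21(4):2046–2052, 1993.

[5] S. Farquhar. Understanding approximation for Bayesian inference in neural networks. *arXiv:2211.06139*, 2022.

[6] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. Pathologies of factorised Gaussian and MC dropout posteriors in Bayesian neural networks. In *4th Workshop on Bayesian Deep Learning (NeurIPS)*, 2019.

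[7] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. In *NeurIPS*, 2020.

[8] A. Y. K. Foong, Y. Li, J. M. Hernández-Lobato, and R. E. Turner. 'In-between' uncertainty in Bayesian neural networks. *arXiv:1906.11537*, 2019.

[9] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A General Statement of Theorems

Append a coordinate $x_0=1$ to each input, so that $m=\dim\mathrm{span}\,\mathcal S$ and

$$f(\mathbf x)=b+\sum_{i=1}^I w_i\,\phi(\mathbf u_i\cdot\mathbf x),\qquad \mathbf u_i=(u_{i,0},\dots,u_{i,D}).$$

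The variables $b,w_i,u_{i,d}$ are independent. We treat almost surely constant parameters as constants.

From now on, *$\mathbf s$ $L$-covers $\mathbf r$* means only that $|r_d|\le L|s_d|$ for those $d$ at which some $u_{i,d}$ is non-constant. This can only enlarge $\mathcal R$. The set $\mathcal R$ is a finite union of compact sets, and it contains $\mathcal S$.

**Theorem 1 (Maximum principle).** *Parts i and ii hold with this weaker definition of covering.*

For MC dropout applied to the hidden units only, the $\mathbf u_i$ are constant, so $\mathcal R=\mathrm{conv}\,\mathcal S$ with $L=1$. Dropping out inputs couples the neurons and is not covered.

**Theorem 2 (Mean-field Gaussian).** *Let $b$ and the $w_i$ be integrable random vectors in $\mathbb R^K$, and let the $u_{i,d}$ be Gaussian. Suppose $\mathbf r\in\mathrm{conv}\,\mathcal S$ and each $\mathbf s\in\mathcal S$ $L_{\mathbf s}$-covers $\mathbf r$, where $L_{\mathbf s}\ge1$. Let $\bar{\mathbf f}^{(\mathbf s)}$ be independent copies of $\bar{\mathbf f}$. Then for every convex $\Psi:\mathbb R^K\to[0,\infty)$,*

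$$\mathbb E\,\Psi\big(\bar{\mathbf f}(\mathbf r)\big)\le\mathbb E\,\Psi\Big(\sum_{\mathbf s\in\mathcal S}L_{\mathbf s}\,\bar{\mathbf f}^{(\mathbf s)}(\mathbf s)\Big).$$

## B Proof of Theorems

For theorem 1.i, we write $f-f'$ as a sum with random signs and apply the comparison in lemma 3, first across neurons, then across weights, and then across neurons again. For part ii, lemmas 4 and 6 identify the rare events on which one neuron moves a long way. Lemma 5 shows that all other failures have probability $O(\alpha^2)$. Theorem 2 follows from lemma 7.

### B.1 Preliminary Lemmas

The letter $C$ denotes universal constants that may change between occurrences. Absolute values, maxima and inequalities of vectors are coordinatewise. For a finite set $J$, a vector $\varepsilon\in\{\pm1\}^J$ of independent uniform signs and a non-empty bounded $T\subset\mathbb R^J$, write

$$\|\varepsilon\|_T=\sup_{v\in T}|\langle\varepsilon,v\rangle|,\qquad \mathrm{rad}\,T=\sup_{v\in T}\|v\|_2 .$$

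The *pseudo-dimension* of $F\subset\mathbb R^J$ is the largest size of a set $J_0\subset J$ for which there are thresholds $z_j$ such that $(\mathbf 1\{a_j>z_j\})_{j\in J_0}$ takes all $2^{|J_0|}$ values as $a$ ranges over $F$. The *diameter* of a random function on an event is the supremum of the uniform distances between its realisations on that event.

**Lemma 1.** *Let $W_j$ be finitely many independent symmetric random vectors in a separable seminormed space, with $\mathbb P(\|\sum_jW_j\|>t)\le\gamma$. Then for each integer $k\ge1$,*

$$\mathbb P\Big(\Big\|\sum_jW_j\mathbf 1\{\|W_j\|\le2t\}\Big\|>4kt\Big)\le(2\gamma)^k .$$

**Lemma 2.** *Let $F,T\subset\mathbb R^J$ be non-empty and bounded, and let $F$ have pseudo-dimension at most $V$, where $V\ge1$. Suppose each $a\in F$ satisfies $|a|\le\max_{l\le n}|v_l|$ for some $v_1,\dots,v_n\in T$. Then*

$$\mathbb E\|\varepsilon\|_F\le C\big(n\,\mathbb E\|\varepsilon\|_T+\sqrt{nV}\,\mathrm{rad}\,T\big).$$

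**Lemma 3.** *In the setting of lemma 2, suppose $\mathbb P(\|\varepsilon\|_T>t)\le\tau\le0.49$. Then*

$$\mathrm{rad}\,T\le Ct,\qquad \mathbb P\big(\|\varepsilon\|_F>C(nt+\sqrt{nV}\,\mathrm{rad}\,T)\big)\le\tau/1000. \tag{2}$$

*Consequently, for every $t>0$ and with no assumption on the tail,*

$$\mathbb P\big(\|\varepsilon\|_F>C(n+\sqrt{nV})\,t\big)\le\mathbb P(\|\varepsilon\|_T>t)/0.49. \tag{3}$$

**Lemma 4.** *Let $\theta_1,\dots,\theta_N$ be independent, and let $A$ be an event with $\mathbb P(A^c)\le\alpha\le1/16$. For each $j$, let $B_j$ depend only on $\theta_j$ and let $A_j$ depend only on the other variables. Suppose $\mathbb P(A_j^c)\le3\alpha$ and $A\cap A_j\cap B_j=\emptyset$. Then*

$$\sum_j\mathbb P(B_j)\le\frac{\alpha}{1-4\alpha},\qquad\mathbb P\Big(A^c\cup\bigcup_jB_j\Big)\le\alpha+4\alpha^2 .$$

We construct such events using *anchors*. By Fubini's theorem, there is a value $\theta_j^0$ for which the event

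$$A_j^0=\{\theta:\ \theta\text{ with its $j$th entry replaced by }\theta_j^0\text{ lies in }A\}$$

has probability at least $1-\alpha$. If $\theta_j$ is constant, we take $\theta_j^0$ to be that constant.

**Lemma 5.** *Let $X=\sum_jX_j(\theta_j)$ be a finite sum of random continuous functions on a compact set, with the $\theta_j$ independent. Suppose $\mathbb P(\|X-X'\|_\infty>t)\le\gamma\le0.45$ for an independent copy $X'$. Suppose $X_j$ has diameter at most $2t$ on an event $G_j$, and that $G=\bigcap_jG_j$ has probability at least $1/2$. Then $X$ has diameter at most $Ct$ on an event $G^*\subset G$ with $\mathbb P(G\setminus G^*)\le(\gamma/100)^2$.*

**Lemma 6.** *Let $X(\mathbf x)=w\phi(\mathbf u\cdot\mathbf x)$ be one neuron of $f$. Suppose $\mathbb P(\max_{\mathbf s\in\mathcal S}|X(\mathbf s)-z_{\mathbf s}|>\rho)\le\alpha\le1/16$ for some numbers $z_{\mathbf s}$. Then $X|_{\mathcal R}$ has diameter at most $C\sqrt m\,L\rho$ on an event of probability at least $1-\alpha-4.1\alpha^2$.*

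Write $Y\preceq Y'$ if $\mathbb E\Psi(Y)\le\mathbb E\Psi(Y')$ for all non-negative convex $\Psi$. This order is preserved under independent sums. If $Y$ is centred and $0\le\kappa\le\kappa'$, Jensen's inequality gives $\kappa Y\preceq\kappa'Y$.

**Lemma 7.** *Let $H_j=\phi(\mu_j+\sigma_jZ)$ for $j=0,1$, where $Z$ is standard Gaussian, $\mu_0\le\mu_1$ and $0\le\sigma_0\le\sigma_1$. If $w$ is an integrable random vector independent of $Z$, then $wH_0-\mathbb E[wH_0]\preceq wH_1-\mathbb E[wH_1]$.*

The lemmas are proved in appendix C.

### B.2 Proof of Theorem 1

*Proof of part i.* Take two independent parameter vectors $\theta,\theta'$. For each parameter write $\hat w=(w+w')/2$ and $\tilde w=(w-w')/2$, and similarly for $\mathbf u$. Introduce independent uniform signs $\varepsilon_0,\varepsilon_{i,1},\varepsilon_{i,2},\zeta_{i,d}$, and make the replacements

$$b-b'\mapsto\varepsilon_0(b-b'),\qquad \tilde u_{i,d}\mapsto\varepsilon_{i,1}\zeta_{i,d}\tilde u_{i,d},\qquad\tilde w_i\mapsto\varepsilon_{i,2}\tilde w_i .$$

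These exchange coordinates between $\theta$ and $\theta'$, so they preserve the joint law. It therefore suffices to prove the inequality for fixed $\theta,\theta'$, with probabilities taken over $(\varepsilon,\zeta)$.

Define

$$\mu_i(\mathbf x)=\hat{\mathbf u}_i\cdot\mathbf x,\qquad\xi_i(\mathbf x)=\sum_d\zeta_{i,d}\tilde u_{i,d}x_d,\qquad\phi_i^\pm=\phi(\mu_i+\xi_i)\pm\phi(\mu_i-\xi_i).$$

The function $\phi_i^-$ is odd in $\xi_i$, and $\phi_i^+$ is even. Hence

$$f(\mathbf x)-f'(\mathbf x)=\varepsilon_0(b-b')+\sum_i\varepsilon_{i,1}\hat w_i\phi_i^-(\mathbf x)+\sum_i\varepsilon_{i,2}\tilde w_i\phi_i^+(\mathbf x)=:\langle\varepsilon,v(\mathbf x)\rangle,$$

where $v(\mathbf x)$ depends on $\zeta$ but not on $\varepsilon$. The definition of $\phi$ gives:

- (a) $|\phi_i^-|\le2|\xi_i|$, and $|\phi_i^-|\ge|\xi_i|$ wherever $\mu_i>0$.
- (b) $|\phi_i^-|\le\phi_i^+$, with equality wherever $\mu_i\le0$.
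- (c) $\phi_i^+$ is non-negative and convex in $\mathbf x$.

Let $\mathcal Q$ be the set of pairs $(\mathbf r,\mathbf s)\in\mathcal R\times\mathcal S$ such that $\mathbf s$ $L$-covers $\mathbf r$. For such a pair, let $h(\mathbf r,\mathbf s)$ have entry $\hat w_i\xi_i(\mathbf r)\mathbf 1\{\mu_i(\mathbf s)>0\}$ in position $(i,1)$ and zeros elsewhere. Then

$$\langle\varepsilon,h(\mathbf r,\mathbf s)\rangle=\sum_{i,d}\varepsilon_{i,1}\zeta_{i,d}\,c_{i,d}(\mathbf r,\mathbf s),\qquad c_{i,d}(\mathbf r,\mathbf s)=\hat w_i\tilde u_{i,d}\,r_d\,\mathbf 1\{\mu_i(\mathbf s)>0\}. \tag{4}$$

The products $\varepsilon_{i,1}\zeta_{i,d}$ are independent uniform signs, and $c(\mathbf r,\mathbf s)$ is deterministic.

For each fixed $\zeta$, the families $\{v(\mathbf r)\}$, $\{h(\mathbf r,\mathbf s)\}$ and $\{c(\mathbf r,\mathbf s)\}$ have pseudo-dimension at most $Cm$. Indeed, whether an entry exceeds a threshold is determined by the signs of at most five affine functions on the $2m$-dimensional space $(\mathrm{span}\,\mathcal S)^2$. For $N\ge m$, an arrangement of $5N$ hyperplanes in this space has at most $(CN/m)^{2m}$ faces. The inequality $2^N\le(CN/m)^{2m}$ forces $N\le Cm$.

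Let $\tau=\mathbb P(\max_{\mathcal S}|f-f'|>t)$. If $\tau>0.24$, then $9\tau/2>1$ and there is nothing to prove. Assume $\tau\le0.24$, so that $\tau/0.49\le0.49$.

**Step 1: removing the non-linearity at the data.** By (a), $|h(\mathbf s,\mathbf s)|\le|v(\mathbf s)|$. Apply (3) with $n=1$ for each fixed $\zeta$, and average over $\zeta$. This gives

$$\mathbb P\Big(\max_{\mathbf s\in\mathcal S}|\langle\varepsilon,h(\mathbf s,\mathbf s)\rangle|>C\sqrt m\,t\Big)\le\tau/0.49 . \tag{5}$$

For a single $\mathbf s$ we may take $V=1$, which gives $\mathbb P(|\langle\varepsilon,h(\mathbf s,\mathbf s)\rangle|>Ct)\le0.49$. By (4) and the first part of (2),

$$\|c(\mathbf s,\mathbf s)\|_2\le Ct\quad\text{for all }\mathbf s\in\mathcal S. \tag{6}$$

**Step 2: moving the linear part.** For $(\mathbf r,\mathbf s)\in\mathcal Q$ we have $|c(\mathbf r,\mathbf s)|/L\le|c(\mathbf s,\mathbf s)|$, since $\tilde u_{i,d}=0$ for constant weights. Apply the second part of (2) to the sums in (4), with $n=1$ and $T=\{c(\mathbf s,\mathbf s):\mathbf s\in\mathcal S\}$. By (5) and (6), there is $t_1=C\sqrt m\,Lt\ge t$ such that

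$$\mathbb P\Big(\sup_{(\mathbf r,\mathbf s)\in\mathcal Q}|\langle\varepsilon,h(\mathbf r,\mathbf s)\rangle|>t_1\Big)\le\tau/490. \tag{7}$$

**Step 3: restoring the non-linearity.** Let $\mathbf r\in\mathcal R$. By Carathéodory's theorem, $\mathbf r$ is a convex combination of points $\mathbf s_1,\dots,\mathbf s_m\in\mathcal S$ that $L$-cover it. We claim that

$$|v(\mathbf r)|\le2\max_{l\le m}\max\big(|v(\mathbf s_l)|,\,|h(\mathbf r,\mathbf s_l)|\big). \tag{8}$$

Entry $0$ does not depend on the input, and entries $(i,2)$ are handled by (c). Consider entry $(i,1)$. If $\mu_i(\mathbf s_l)>0$ for some $l$, use the first part of (a). Otherwise (b) and (c) give

$$|\phi_i^-(\mathbf r)|\le\phi_i^+(\mathbf r)\le\max_l\phi_i^+(\mathbf s_l)=\max_l|\phi_i^-(\mathbf s_l)|.$$

This proves (8).

For each fixed $\zeta$, apply (3) at threshold $t_1$ with $n=2m$ and

$$F=\{v(\mathbf r)/2:\mathbf r\in\mathcal R\},\qquad T=\{v(\mathbf s):\mathbf s\in\mathcal S\}\cup\{h(\mathbf r,\mathbf s):(\mathbf r,\mathbf s)\in\mathcal Q\}.$$

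Averaging over $\zeta$ and using (7),

$$\mathbb P\Big(\sup_{\mathcal R}|f-f'|>Cm\,t_1\Big)\le\frac{\tau+\tau/490}{0.49}\le\frac92\tau .$$

Since $m\,t_1=Cm^{3/2}Lt$, part i follows. □

*Proof of part ii.* Group the parameters as $\theta_0=b$ and $\theta_i=(w_i,\mathbf u_i)$. Write $f=\sum_{i=0}^IX_i$, where $X_0=b$ and $X_i$ is the $i$th neuron. Let $A=\{\max_{\mathbf s}|f(\mathbf s)-y_{\mathbf s}|\le\rho\}$ and choose anchors $\theta_i^0$. Let $z_{i,\mathbf s}$ be the value of $X_i(\mathbf s)$ at $\theta_i^0$, and put

$$B_i=\Big\{\max_{\mathbf s\in\mathcal S}|X_i(\mathbf s)-z_{i,\mathbf s}|>2\rho\Big\},\qquad\alpha_i=\mathbb P(B_i).$$

The triangle inequality gives $A\cap A_i^0\cap B_i=\emptyset$. By lemma 4 and $\alpha\le1/20$,

$$\sum_i\alpha_i\le\frac\alpha{1-4\alpha}\le\alpha+5\alpha^2\le\frac{5\alpha}4\le\frac1{16}.$$

For $i\ge1$, lemma 6 supplies an event $G_i$ with $\mathbb P(G_i^c)\le\alpha_i+4.1\alpha_i^2$ on which $X_i|_{\mathcal R}$ has diameter at most $C\sqrt m\,L\rho$. The event $G_0=B_0^c$ has the same properties. Therefore $G=\bigcap_iG_i$ satisfies

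$$\mathbb P(G^c)\le\alpha+5\alpha^2+4.1\,(5\alpha/4)^2\le\alpha+11.5\alpha^2<1/2 .$$

Two independent draws both lie in $A$ with probability at least $1-2\alpha$. Part i with $t=2\rho$ thus gives

$$\mathbb P\Big(\sup_{\mathcal R}|f-f'|>Cm^{3/2}L\rho\Big)\le9\alpha\le0.45 .$$

Increase $C$ if necessary and apply lemma 5 with $\gamma=9\alpha$. It shows that $f|_{\mathcal R}$ has diameter at most $Cm^{3/2}L\rho$ on an event $G^*$ of probability at least $1-\alpha-12\alpha^2$. Take $g$ to be any realisation of $f$ on $G^*$. □

### B.3 Proof of Theorem 2

*Proof.* Fix a neuron. Let $\mu(\mathbf x)$ and $\sigma(\mathbf x)$ be the mean and standard deviation of its pre-activation. Then $\mu$ is affine and $\sigma$ is convex. Since $\sigma(\mathbf x)^2=\sum_d\mathrm{Var}[u_d]\,x_d^2$, we also have $\sigma(\mathbf r)\le L_{\mathbf s}\sigma(\mathbf s)$ for every $\mathbf s\in\mathcal S$. We find $\mathbf s\in\mathcal S$ and $\kappa\in[0,L_{\mathbf s}]$ such that

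$$\mu(\mathbf r)\le\kappa\mu(\mathbf s),\qquad\sigma(\mathbf r)\le\kappa\sigma(\mathbf s). \tag{9}$$

**Case 1: $\max_{\mathcal S}\mu\ge0$.** Take a maximiser $\mathbf s$ and $\kappa=L_{\mathbf s}$.

**Case 2: $\mu<0$ on $\mathcal S$.** If $\sigma(\mathbf r)=0$, take $\kappa=0$. Otherwise let $\mathbf s$ maximise $\sigma/|\mu|$ over $\mathcal S$. The function $|\mu|$ is affine on the convex hull, so convexity of $\sigma$ gives $\sigma(\mathbf r)/|\mu(\mathbf r)|\le\sigma(\mathbf s)/|\mu(\mathbf s)|$. Hence $\kappa=\sigma(\mathbf r)/\sigma(\mathbf s)$ satisfies (9).

Let $\bar X_i$ be the centred output of neuron $i$, and let $\mathbf s(i)$ be the point chosen for it. Lemma 7, (9) and positive homogeneity of $\phi$ give

$$\bar X_i(\mathbf r)\preceq\kappa\,\bar X_i(\mathbf s(i))\preceq L_{\mathbf s(i)}\bar X_i(\mathbf s(i)).$$

Also $b-\mathbb Eb\preceq L_{\mathbf s}(b-\mathbb Eb)$ for any $\mathbf s$. Now $\sum_{\mathbf s}L_{\mathbf s}\bar{\mathbf f}^{(\mathbf s)}(\mathbf s)$ is a sum of independent centred terms that includes a copy of each of these upper bounds. Each remaining term dominates $0$ in the order $\preceq$. Summing the comparisons proves the theorem. □

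## C Proof of Lemmas

Write $\omega(T)=\mathbb E\sup_{v\in T}\langle\varepsilon,v\rangle$. We use the following published results.

**(F1) Lévy's inequality** [10, proposition 2.3]. For independent symmetric $W_j$, we have $\mathbb P(\max_l\|\sum_{j\le l}W_j\|>t)\le2\,\mathbb P(\|\sum_jW_j\|>t)$.

**(F2) Talagrand's contraction principle** (see [2, theorem 2.2]). We have $\omega(\{|v|:v\in T\})\le\omega(T)$.

**(F3) The Bednorz–Latała theorem** [2, theorem 1.1], combined with the majorising measure theorem ([11]; see [2, equation (1)]). Each $v\in T$ can be written as $x(v)+y(v)$ so that the following holds. There are successively finer partitions $\mathcal P_k$ of $T$, $k\ge0$, with $|\mathcal P_k|\le2^{2^k}$, such that for all $v\in T$,

$$\|x(v)\|_1\le C\omega(T),\qquad\sum_{k\ge0}2^{k/2}\delta_k(v)\le C\omega(T).$$

Here $\delta_k(v)$ is the Euclidean diameter of the image under $y$ of the cell of $\mathcal P_k$ containing $v$.

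**(F4) The entropy bound for VC classes** [12, theorem 2.6.7 and corollary 2.2.8]. If $F$ has pseudo-dimension at most $V$, where $V\ge1$, and $|a|\le e$ for all $a\in F$, then $\mathbb E\|\varepsilon\|_F\le C\sqrt V\,\|e\|_2$.

**(F5) Moments of Rademacher sums** [4, corollary 3]. Let $\mathcal K_p(a)=\inf\{\|a'\|_1+\sqrt p\,\|a''\|_2:a=a'+a''\}$. For $p\ge1$, the quantities $(\mathbb E\|\varepsilon\|_F^p)^{1/p}$ and $\mathbb E\|\varepsilon\|_F+\sup_{a\in F}\mathcal K_p(a)$ agree up to universal factors.

### C.1 Proof of Lemma 1

*Proof.* Let $U_l$ be the partial sums of the truncated vectors. Multiply each $W_j$ by an independent sign and condition on the $W_j$. List first the terms of norm at most $2t$, in their original order, and apply (F1). Averaging gives $\mathbb P(\max_l\|U_l\|>t)\le2\gamma$. Hence, for every $l$,

$$\mathbb P\Big(\max_{l'\ge l}\|U_{l'}-U_l\|>2t\Big)\le2\gamma .$$

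At the first $l$ with $\|U_l\|>4kt$, we have $\|U_l\|\le4kt+2t$. To exceed $4(k+1)t$, the sum must then move by more than $2t$, an event independent of the first $l$ terms. Induction gives $\mathbb P(\max_l\|U_l\|>4kt)\le(2\gamma)^k$. □

### C.2 Proof of Lemma 2

*Proof.* Let $T^*=\{\max_{l\le n}|v_l|:v_l\in T\}$ and $M=n\,\mathbb E\|\varepsilon\|_T$. The identity $\max(v,v')=(v+v'+|v-v'|)/2$ and (F2) give

$$\omega(\{\max(v,v'):v\in T_1,v'\in T_2\})\le\omega(T_1)+\omega(T_2).$$

By induction, $\omega(T^*)\le M$. Also $\mathrm{rad}\,T^*\le\sqrt n\,\mathrm{rad}\,T$.

Apply (F3) to $T^*$. Choose a representative in each cell, and let $\pi_kv$ be the representative of the cell of $\mathcal P_k$ containing $v$. Let $k_0\ge0$ be the least integer with $2^{k_0}\ge V$. For $v\in T^*$, define an increasing sequence of non-negative vectors by

$$e_{k_0-1}=0,\qquad e_{k_0}=\pi_{k_0}v,\qquad e_k=e_{k-1}+|y(\pi_kv)-y(\pi_{k-1}v)|\quad(k>k_0).$$

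The pair $(e_{k-1},e_k)$ depends only on the cell of $\mathcal P_k$ containing $v$. For $k>k_0$ we have $\|e_k-e_{k-1}\|_2\le\delta_{k-1}(v)$, so

$$\sum_{k\ge k_0}2^{k/2}\|e_k-e_{k-1}\|_2\le C\big(\sqrt{nV}\,\mathrm{rad}\,T+M\big). \tag{10}$$

Since $y(\pi_kv)\to y(v)$, the limit $e_\infty$ satisfies $v\le e_\infty+|x(v)|+|x(\pi_{k_0}v)|$.

Let $[a]_e$ denote $a$ clipped coordinatewise to $[-e,e]$. Given $a\in F$, choose $v\in T^*$ with $|a|\le v$. Then

$$a=\sum_{k\ge k_0}\big([a]_{e_k}-[a]_{e_{k-1}}\big)+\big(a-[a]_{e_\infty}\big),\qquad\|a-[a]_{e_\infty}\|_1\le CM. \tag{11}$$

For $k\ge k_0$ and a cell $P\in\mathcal P_k$, put

$$F_{k,P}=\{[a]_{e_k}-[a]_{e_{k-1}}:a\in F\},\qquad \ell_{k,P}=\|e_k-e_{k-1}\|_2 .$$

This class is obtained from $F$ by applying a continuous non-decreasing map to each coordinate. Such maps pull threshold conditions back to threshold conditions or constant ones, so its pseudo-dimension is at most $V$. Its elements are bounded in absolute value by $e_k-e_{k-1}$. By (F4) and the bounded differences inequality,

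$$\mathbb P\big(\|\varepsilon\|_{F_{k,P}}>(C\sqrt V+z)\,\ell_{k,P}\big)\le\exp(-z^2/2).$$

Let $\Theta$ be the supremum of $\|\varepsilon\|_{F_{k,P}}/(2^{k/2}\ell_{k,P})$ over $k\ge k_0$ and $P\in\mathcal P_k$, with $0/0=0$. Since $V\le2^k$, a union bound gives, for $z\ge2$,

$$\mathbb P(\Theta>C+z)\le\sum_{k\ge0}2^{2^k}\exp(-2^kz^2/2)\le C\exp(-z^2/4).$$

Thus $\mathbb E\Theta\le C$. By (10) and (11), $\|\varepsilon\|_F\le CM+C\Theta(\sqrt{nV}\,\mathrm{rad}\,T+M)$. Taking expectations proves the lemma. □

### C.3 Proof of Lemma 3

*Proof.* We may assume $\tau>0$, since the case $\tau=0$ follows by letting $\tau$ decrease to zero.

Regard $\varepsilon$ as the sum of its coordinate vectors, in the seminorm $\|\cdot\|_T$. Each term has deterministic norm. By (F1), with that term listed first, its norm exceeds $t$ with probability at most $2\tau<1$. So every term has norm at most $t$, and lemma 1 gives

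$$\mathbb P(\|\varepsilon\|_T>4kt)\le \exp(-k\lambda),\qquad\lambda=\log\frac1{2\tau}.$$

Hence $\|\varepsilon\|_T/(4t)$ is stochastically dominated by $1+E/\lambda$, where $E$ is standard exponential. Take $p=\log(1000/\tau)\ge2$. Since $\tau\le0.49$, we have $p/\lambda\le C$, and therefore

$$(\mathbb E\|\varepsilon\|_T^p)^{1/p}\le4t(1+p/\lambda)\le Ct .$$

This bounds both $\mathrm{rad}\,T$ and $\mathbb E\|\varepsilon\|_T$ by $Ct$. By (F5), it also gives $\mathcal K_p(v)\le Ct$ on $T$.

The norm $\mathcal K_p$ is monotone in the absolute values of the coordinates, so $\mathcal K_p(a)\le Cnt$ on $F$. Lemma 2 and (F5) now give

$$(\mathbb E\|\varepsilon\|_F^p)^{1/p}\le C\big(nt+\sqrt{nV}\,\mathrm{rad}\,T\big).$$

Markov's inequality proves (2), since $\exp(-p)=\tau/1000$. Inequality (3) follows from (2) when $\mathbb P(\|\varepsilon\|_T>t)\le0.49$, and is trivial otherwise. □

### C.4 Proof of Lemma 4

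*Proof.* Put $\beta_j=\mathbb P(B_j)$, $\Lambda_k=\sum_{j\le k}\beta_j$ and $\beta=\alpha/(1-4\alpha)\le4\alpha/3$. Since $A_j\cap B_j\subset A^c$, independence gives $\beta_j(1-3\alpha)\le\alpha$. Thus $\beta_j\le\beta$.

The events $B_j\cap A_j\cap\bigcap_{l<j}B_l^c$ are disjoint subsets of $A^c$. Hence, for every $k$,

$$\alpha\ge\sum_{j\le k}\beta_j(1-3\alpha-\Lambda_{j-1})\ge\psi(\Lambda_k),\qquad\psi(x)=x(1-3\alpha-x/2).$$

The function $\psi$ is strictly increasing on $[0,2\beta]$, and $\psi(\beta)\ge\beta(1-4\alpha)=\alpha$. If some $\Lambda_k$ exceeded $\beta$, the first to do so would lie in $(\beta,2\beta]$ and would satisfy $\psi(\Lambda_k)>\alpha$. This contradiction proves the first claim.

For the second, $A\cap B_j\subset A_j^c\cap B_j$. So $\mathbb P(A\cap\bigcup_jB_j)\le3\alpha\beta\le4\alpha^2$. □

### C.5 Proof of Lemma 5

*Proof.* Apply lemma 1 to $W_j=X_j-X_j'$ with $k=120$. Let $G'$ be the copy of $G$ for $X'$. On $G\cap G'$ no term is truncated, so

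$$\mathbb P\big(G\cap G'\cap\{\|X-X'\|_\infty>480t\}\big)\le(2\gamma)^{120}.$$

Since $\mathbb P(G')\ge1/2$, there is a realisation $g$ of $X'$ on $G'$ with

$$\mathbb P\big(G\cap\{\|X-g\|_\infty>480t\}\big)\le2(2\gamma)^{120}\le8\gamma^2(0.9)^{118}\le(\gamma/100)^2 .$$

Take $G^*=G\cap\{\|X-g\|_\infty\le480t\}$. □

### C.6 Proof of Lemma 6

*Proof.* Define

$$A=\Big\{\max_{\mathbf s\in\mathcal S}|X(\mathbf s)-z_{\mathbf s}|\le\rho\Big\},\qquad M=\max_{\mathbf s\in\mathcal S}|z_{\mathbf s}|,\qquad\mathcal S_+=\{\mathbf s:|z_{\mathbf s}|>8\rho\}.$$

Let $\mathcal R_+$ be the compact set of points of $\mathcal R$ that are $L$-covered by some point of $\mathcal S_+$. The function $|X|$ is convex, and $\mathcal R\setminus\mathcal R_+\subset\mathrm{conv}(\mathcal S\setminus\mathcal S_+)$. So on $A$,

$$|X|\le M+\rho\ \text{ on }\mathcal R,\qquad|X|\le9\rho\ \text{ on }\mathcal R\setminus\mathcal R_+ . \tag{12}$$

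If $\mathcal S_+$ is empty, the event $A$ suffices. Otherwise $M>8\rho$. On $A$, for each $\mathbf s\in\mathcal S_+$, we have $X(\mathbf s)\ne0$ and hence $X(\mathbf s)=w\,\mathbf u\cdot\mathbf s$. Choose anchors $w^0,u_d^0$, with corresponding events $A_w^0,A_d^0$. Since $A_w^0$ is non-empty, $w^0\ne0$.

**The output weight.** Let $B_w=\{|w/w^0-1|>4\rho/M\}$, and take $\mathbf s$ with $|z_{\mathbf s}|=M$. On $A\cap A_w^0$,

$$|(w-w^0)\,\mathbf u\cdot\mathbf s|\le2\rho,\qquad|w^0\,\mathbf u\cdot\mathbf s|\ge M/2 .$$

Thus $A\cap A_w^0\cap B_w=\emptyset$. As $B_w$ and $A_w^0$ are independent,

$$\mathbb P(B_w)\le\frac{\alpha}{1-\alpha}\le2\alpha,\qquad\mathbb P(A^c\cup B_w)\le\alpha+2\alpha^2\le\frac{9\alpha}8 .$$

Outside $B_w$ we have $|w^0|\le2|w|$ and $|w^0/w-1|\le8\rho/M$. By (12), on $A\setminus B_w$,

$$|w^0\phi(\mathbf u\cdot\mathbf r)-X(\mathbf r)|\le\frac{8\rho}M(M+\rho)\le9\rho\quad\text{for all }\mathbf r\in\mathcal R. \tag{13}$$

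**The input weights.** Let

$$B_d=\Big\{\max_{\mathbf s\in\mathcal S_+}|w^0(u_d-u_d^0)s_d|>4\rho\Big\},\qquad A_d=A_d^0\setminus B_w .$$

The event $A_d$ does not depend on $u_d$, and $\mathbb P(A_d^c)\le3\alpha$. On $A\cap A_d$, the neuron is active on $\mathcal S_+$ both before and after $u_d$ is replaced by $u_d^0$. Hence $|w(u_d-u_d^0)s_d|\le2\rho$ on $\mathcal S_+$, and $B_d$ does not occur. By lemma 4, the event

$$E=A\setminus\Big(B_w\cup\bigcup_dB_d\Big)$$

has probability at least $1-\alpha-4\alpha^2$.

**The linear part.** By (13), on $A\setminus B_w$ we have $|w^0\mathbf u\cdot\mathbf s-z_{\mathbf s}|\le10\rho$ for all $\mathbf s\in\mathcal S_+$. Therefore

$$\mathbb P\Big(\max_{\mathbf s\in\mathcal S_+}|w^0(\mathbf u-\mathbf u')\cdot\mathbf s|>20\rho\Big)\le\frac{9\alpha}4 .$$

Multiply the $u_d-u_d'$ by independent signs and condition on $\mathbf u,\mathbf u'$. The vectors $(w^0(u_d-u_d')r_d/L)_d$, for $\mathbf r\in\mathcal R_+$, lie in a subspace of dimension at most $m$, so they have pseudo-dimension at most $m$. Each is dominated in absolute value by $(w^0(u_d-u_d')s_d)_d$ for some $\mathbf s\in\mathcal S_+$. Applying (3) and averaging,

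$$\mathbb P\Big(\sup_{\mathbf r\in\mathcal R_+}|w^0(\mathbf u-\mathbf u')\cdot\mathbf r|>C\sqrt m\,L\rho\Big)\le5\alpha\le0.45 .$$

Outside $B_d$, the function $\mathbf r\mapsto w^0u_dr_d$ on $\mathcal R_+$ has diameter at most $8L\rho$. Apply lemma 5 with $G_d=B_d^c$ and $\gamma=5\alpha$, noting that $E\subset\bigcap_dG_d$. After removing from $E$ an event of probability at most $(\alpha/20)^2$, the function $\mathbf r\mapsto w^0\mathbf u\cdot\mathbf r$ on $\mathcal R_+$ has diameter at most $C\sqrt m\,L\rho$.

Since $\phi$ is $1$-Lipschitz, (13) gives a bound of the same form for $X$ on $\mathcal R_+$. The rest of $\mathcal R$ is covered by (12). □

### C.7 Proof of Lemma 7

*Proof.* Let $\chi(z)=\phi(\mu_1+\sigma_1z)-\phi(\mu_0+\sigma_0z)$ and $\delta=\mathbb E\chi(Z)$. The mean $\mathbb E\phi(\mu+\sigma Z)$ is non-decreasing in $\mu$ and in $\sigma\ge0$, so $\delta\ge0$.

We first show that $H_0+\delta\preceq H_1$. If $\chi(z)>0$, then $\mu_1+\sigma_1z>0$, and $\chi$ has slope at least $\sigma_1-\sigma_0\ge0$ on $[z,\infty)$. Hence $\{\chi>\delta\}$ is either empty or a half-line $(z_0,\infty)$. In the first case $H_1=H_0+\delta$ almost surely. In the second, let $\psi$ be convex with right derivative $\psi'$, and put $c=\psi'(\phi(\mu_0+\sigma_0z_0)+\delta)$. Since $\psi'(H_0+\delta)$ is non-decreasing in $Z$,

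$$\psi(H_1)-\psi(H_0+\delta)\ge\psi'(H_0+\delta)\,(\chi(Z)-\delta)\ge c\,(\chi(Z)-\delta).$$

The last expression has mean zero, which proves the claim.

Now write $w=\mathbb Ew+w_c$. Conditionally on $Z$, the vector $w_c$ is centred and $0\le H_0\le H_0+\delta$. Therefore

$$\begin{aligned}
wH_0-\mathbb E[wH_0]&=(H_0-\mathbb EH_0)\,\mathbb Ew+H_0w_c\\
&\preceq(H_0-\mathbb EH_0)\,\mathbb Ew+(H_0+\delta)w_c\\
&=w(H_0+\delta)-\mathbb E[wH_1]\\
&\preceq wH_1-\mathbb E[wH_1].
\end{aligned}$$

The last step applies the claim conditionally on $w$. □

## D Tightness of Bounds

No bound is possible outside $\mathrm{conv}\,\mathcal S$, since a neuron can be active at such a point and inactive on all of $\mathcal S$. Inside, both the growth of the radius and the loss of level are necessary.

**Proposition 1.** *For every $m\ge2$ and $L>1$, neither part of theorem 1 holds with $\Gamma<mL$.*

*Proof.* Let $D=m$ and $L'=(mL-1)/(m-1)>L$. Let $\mathbf s_i$ have $i$th coordinate $1$ and all other coordinates $L'$. These $m$ points are affinely independent. Their centroid is $\mathbf r=(L,\dots,L)$, and each of them $L$-covers it.

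Fix $c\in(L,L')$, take independent uniform signs $\varepsilon_i$, and set

$$f(\mathbf x)=\sum_{i=1}^m\phi\big(Nc+(\varepsilon_i-N)x_i\big).$$

For large $N$, neuron $i$ is always active at $\mathbf s_i$ and $\mathbf r$, and never active at $\mathbf s_j$ for $j\ne i$. Up to additive constants,

$$f(\mathbf s_i)=\varepsilon_i,\qquad f(\mathbf r)=L\sum_i\varepsilon_i .$$

Part i with $t=2$, and part ii with $\rho=1$ and $\alpha=0$, each force $\Gamma\ge mL$. □

**Proposition 2.** *For every $\alpha\in(0,1/20]$ and every finite $\Gamma$, the level in theorem 1.ii cannot be raised above $1-\alpha-\alpha^2/4$, even when $m=2$ and $L=1$.*

*Proof.* Take $\mathcal S=\{-1,1\}\subset\mathbb R$, so that $\mathcal R=[-1,1]$. Choose $\eta<1/2$ with $2\eta(1-\eta)=\alpha$. Let $w_1,w_2$ be independent Bernoulli$(\eta)$ variables, and set

$$f(x)=w_1\phi(x+1)-2w_2\phi(x).$$

Then $f(-1)=0$ and $f(1)=2(w_1-w_2)$. So $f$ vanishes on $\mathcal S$ with probability $1-\alpha$, and the hypothesis holds for every $\rho>0$.

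Since $f(0)=w_1$, the four possible functions are at uniform distance at least $1$ from one another. If $\Gamma\rho<1/2$, a band of radius $\Gamma\rho$ contains at most one of them. Its probability is therefore at most

$$(1-\eta)^2=1-\alpha-\eta^2\le1-\alpha-\alpha^2/4 .\qquad\square$$
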